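\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\baselineskip 6mm

\begin{center}
{\LARGE\bf A Short Convergence Proof for the\\[2mm]
Nakagawa-Takei Recurrence Formula\\[2mm]
for the Smallest Enclosing Ball}\\[5mm]
\large Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper, we study the recurrence formula $\bm\lambda^{N+1}=R\bm\lambda^N+\bm c$ that Nakagawa and Takei introduced for the SEB (smallest enclosing ball) of $n$ points in Euclidean space. Their main theorem states that, for affinely independent points, $\bm\lambda^N$ tends to the barycentric coordinate of the equidistant point with error at most $K(\eta_2)^N$, where $\eta_2\in[0,1)$ is the second largest eigenvalue of $R$. We give a short proof of this theorem. On the vectors whose components sum to zero, $R$ is self-adjoint for an inner product with explicit diagonal weights, and the Cauchy-Schwarz inequality places its eigenvalues there in $[0,1)$. The existence and uniqueness of the equidistant point, the convergence rate and an explicit value of $K$ all follow from this fact. The only other tool is the spectral theorem.
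\end{abstract}

\noindent Keywords: smallest enclosing ball, equidistant point, recurrence formula, convergence rate, weighted inner product

\section{Introduction}
Among the balls that contain given points $P^1,\dots,P^n\in\mathbb R^d$, the one of least radius is called the SEB (smallest enclosing ball). Its center $Q^\ast$ solves
\begin{align}
\min_{Q\in\mathbb R^d}\max_{1\leq i\leq n}\|P^i-Q\|^2.\label{eqn:SEB}
\end{align}
If the convex hull of the points contains a point $\widetilde Q$ at the same distance from all of them, then $Q^\ast=\widetilde Q$.

\subsection{Convergence Theorem Considered in this Study}
Following the pattern of the Arimoto-Blahut algorithm, Nakagawa and Takei \cite{NT} derived a recurrence formula $\bm\lambda^{N+1}=R\bm\lambda^N+\bm c$ for the barycentric coordinate $\widetilde{\bm\lambda}$ of $\widetilde Q$. Their main result \cite[Theorems 5 and 6]{NT} is that, for affinely independent points, the eigenvalues $\eta_1,\dots,\eta_n$ of $R$ are real, and
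\begin{align}
1=\eta_1>\eta_2\geq\dots\geq\eta_n\geq0,\qquad
\|\bm\lambda^N-\widetilde{\bm\lambda}\|\leq K(\eta_2)^N.\label{eqn:goal}
\end{align}
A proof has to deal with two obstacles: $R$ need not be symmetric, and it has the eigenvalue $1$.

\subsection{Achievements of this Study}
We remove both obstacles in one step. We restrict $R$ to the vectors whose components sum to zero, and measure them by $\langle\bm x,\bm y\rangle=n\sum_i\|P^i\|^2x_iy_i$. For such vectors,
\begin{align*}
\langle R\bm x,\bm y\rangle=\langle\bm x,\bm y\rangle-\Bigl(\sum_{i=1}^nx_iP^i,\ \sum_{i=1}^ny_iP^i\Bigr),
\end{align*}
where $(\cdot,\cdot)$ is the Euclidean inner product. The right-hand side is symmetric in $\bm x$ and $\bm y$, and for $\bm x=\bm y$ it is non-negative by the Cauchy-Schwarz inequality.

From this identity we obtain the two halves of (\ref{eqn:goal}) in Theorems \ref{the:eigenvalues} and \ref{the:convergence}, under the same hypotheses as in \cite{NT}. The existence and uniqueness of $\widetilde{\bm\lambda}$ \cite[Theorem 2]{NT} are part of the conclusion, and need no separate construction. Theorem \ref{the:complexity} recovers the complexity estimate \cite[Theorem 7]{NT}. No lemma or theorem of \cite{NT} is used.

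\section{Previous Research}
The only earlier proof of (\ref{eqn:goal}) known to us is the one in \cite{NT}, which has three stages. First, the points are lifted to $\mathbb R^{d+1}$ and $\widetilde{\bm\lambda}$ is expressed through an inverse Gram matrix, as in Nakagawa, Watabe and Sabu \cite[Section 2.4]{NWS}. This expression is then checked to be a fixed point of the recurrence formula. Second, the eigenvalues of $R$ are located by means of a matrix square root, the relation between the spectra of $XY$ and $YX$, Sylvester's law of inertia, and a trace computation. Third, one coordinate is eliminated, and the spectrum of the resulting $(n-1)\times(n-1)$ matrix is determined. None of these devices appears below. Moreover, passing from that spectrum to the bound $K(\eta_2)^N$ requires that $\eta_2$ have no nontrivial Jordan block. This is left implicit in \cite{NT}, whereas our argument supplies a basis of eigenvectors.

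The idea of changing the inner product is standard in numerical linear algebra. A symmetric operator multiplied by a positive definite preconditioner is self-adjoint for the inner product defined by the inverse of the preconditioner; see \cite[Section 5]{MNN}, or the symmetrizable iterations of Hageman and Young \cite{HY}. Weighted gradient steps that preserve the sum of the variables, of which (\ref{eqn:gradient}) below is an instance, were studied for resource allocation by Ho, Servi and Suri \cite{HSS} and by Xiao and Boyd \cite{XB}. Our weights and the Cauchy-Schwarz estimate are also implicit in \cite[Theorem 4]{NT}, where they serve to construct the algorithm. What we add is the observation that these weights invert the singular preconditioner $\Omega$ of \cite{NT} on the sum-zero subspace (Lemma \ref{lem:Omega}(iii)), and that this suffices for the whole analysis.

\section{Formulation of the Problem}
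We keep the notation of \cite{NT}. Vectors are columns, ${^t}$ denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $\bm1\triangleq{^t}(1,\dots,1)\in\mathbb R^n$. Let $n\geq2$ and $\Phi\triangleq(P^1,\dots,P^n)\in\mathbb R^{d\times n}$. As in \cite[Remark 2]{NT}, all $P^i$ are nonzero, since otherwise the recurrence formula is not defined.

\subsection{Rank Condition and Barycentric Coordinate}
Put
\begin{align}
L^n\triangleq\{\bm\lambda\in\mathbb R^n\mid{^t}\bm1\bm\lambda=1\},\qquad
V\triangleq\{\bm x\in\mathbb R^n\mid{^t}\bm1\bm x=0\}.
\end{align}
The {\it rank condition} requires $P^2-P^1,\dots,P^n-P^1$ to be linearly independent. Because $\Phi\bm x=\sum_{i=2}^nx_i(P^i-P^1)$ for $\bm x\in V$, it can be written as
\begin{align}
\Phi\bm x\neq\bm0\quad\text{for all }\bm x\in V\setminus\{\bm0\}.\label{eqn:rank}
\end{align}
Under this condition, each point $Q$ of the affine hull $\Phi L^n$ equals $\Phi\bm\lambda$ for exactly one $\bm\lambda\in L^n$, its {\it barycentric coordinate}. By an {\it equidistant point} we mean a point $Q\in\Phi L^n$ with $\|P^1-Q\|=\dots=\|P^n-Q\|$.

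\subsection{Recurrence Formula}
The recurrence formula of \cite[Section 5.5]{NT} starts from any $\bm\lambda^0\in L^n$ and reads
\begin{align}
\bm\lambda^{N+1}=F(\bm\lambda^N),\qquad F(\bm\lambda)\triangleq R\bm\lambda+\bm c,\label{eqn:recurrence}
\end{align}
where, with $D\triangleq\text{diag}(1/\|P^1\|^2,\dots,1/\|P^n\|^2)$ and $s\triangleq\sum_{i=1}^n1/\|P^i\|^2$,
\begin{align}
\Omega\triangleq\frac{1}{ns}(sD-D\bm1\,{^t}\bm1D),\qquad
R\triangleq I-\Omega\,{^t}\Phi\Phi,\qquad
\bm c\triangleq\frac{1}{2n}\bm1-\frac{1}{2s}D\bm1.\label{eqn:data}
\end{align}

\subsection{Weighted Inner Product}
We equip $V$ with the inner product and norm
\begin{align}
\langle\bm x,\bm y\rangle\triangleq n\sum_{i=1}^n\|P^i\|^2x_iy_i,\qquad
\|\bm x\|_w\triangleq\sqrt{\langle\bm x,\bm x\rangle}.
\end{align}
The next lemma collects what we need about $\Omega$.

\begin{lemma}
\label{lem:Omega}
For every $\bm z\in\mathbb R^n$, the following hold.
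\begin{itemize}
\item[\rm(i)] $\Omega\bm z\in V$.
\item[\rm(ii)] $\Omega\bm z=\bm0$ if and only if $z_1=\dots=z_n$.
\item[\rm(iii)] $\langle\Omega\bm z,\bm y\rangle=(\bm z,\bm y)$ for all $\bm y\in V$.
\end{itemize}
\end{lemma}
\noindent{\bf Proof:} In components, the definition of $\Omega$ is
\begin{align}
(\Omega\bm z)_i=\frac{z_i-\bar z}{n\|P^i\|^2},\qquad
\bar z\triangleq\frac1s\sum_{k=1}^n\frac{z_k}{\|P^k\|^2}.\label{eqn:components}
\end{align}
These components sum to $(s\bar z-s\bar z)/n=0$, which is (i). Since $\bar z$ is a weighted mean of the $z_k$, we get (ii). For (iii), we have $\langle\Omega\bm z,\bm y\rangle=\sum_i(z_i-\bar z)y_i$ and $\sum_iy_i=0$.\hfill$\square$

\section{On Equidistant Point}
The fixed points of $F$ can be identified without computing them.

\begin{lemma}
\label{lem:fixed}
$F$ maps $L^n$ into itself. A vector $\bm\lambda\in L^n$ satisfies $F(\bm\lambda)=\bm\lambda$ if and only if $Q=\Phi\bm\lambda$ is an equidistant point.
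\end{lemma}
\noindent{\bf Proof:} Let $\bm u\triangleq{^t}(\|P^1\|^2,\dots,\|P^n\|^2)$. Then $\bar u=n/s$, so (\ref{eqn:components}) gives $\Omega\bm u=2\bm c$. Hence
\begin{align}
F(\bm\lambda)=\bm\lambda+\frac12\Omega\bm z,\qquad
\bm z\triangleq\bm u-2\,{^t}\Phi\Phi\bm\lambda.\label{eqn:gradient}
\end{align}
Here $z_i=\|P^i\|^2-2(P^i,Q)=\|P^i-Q\|^2-\|Q\|^2$. The two assertions now follow from Lemma \ref{lem:Omega}(i) and (ii), respectively.\hfill$\square$

\section{Analysis for Convergence}
\subsection{Eigenvalues of $R$}
We use the spectral theorem in the following form: a self-adjoint linear map of a finite-dimensional real inner product space has an orthonormal basis of eigenvectors, with real eigenvalues.

\begin{theorem}
\label{the:eigenvalues}
Under the rank condition (\ref{eqn:rank}), the eigenvalues of $R$, counted with multiplicity, are real numbers
\begin{align}
1=\eta_1>\eta_2\geq\dots\geq\eta_n\geq0.\label{eqn:eigenvalues}
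\end{align}
Furthermore, $R$ maps $V$ into itself, and
\begin{align}
\|R\bm x\|_w\leq\eta_2\|\bm x\|_w,\quad\bm x\in V.\label{eqn:contraction}
\end{align}
\end{theorem}
\noindent{\bf Proof:} By Lemma \ref{lem:Omega}(i), $R\bm x-\bm x\in V$ for every $\bm x\in\mathbb R^n$. In particular, $R$ maps $V$ into itself. By Lemma \ref{lem:Omega}(iii) with $\bm z={^t}\Phi\Phi\bm x$,
\begin{align}
\langle R\bm x,\bm y\rangle=\langle\bm x,\bm y\rangle-(\Phi\bm x,\Phi\bm y),\quad\bm x,\bm y\in V.\label{eqn:key}
\end{align}
Thus $R$ is self-adjoint on $V$, and $V$ has a basis $\bm v^2,\dots,\bm v^n$, orthonormal for $\langle\cdot,\cdot\rangle$, with $R\bm v^k=\eta_k\bm v^k$ and $\eta_2\geq\dots\geq\eta_n$. For nonzero $\bm x\in V$, the rank condition and the triangle and Cauchy-Schwarz inequalities give
\begin{align}
0<\|\Phi\bm x\|^2\leq\Bigl(\sum_{i=1}^n|x_i|\,\|P^i\|\Bigr)^2
\leq n\sum_{i=1}^nx_i^2\|P^i\|^2=\langle\bm x,\bm x\rangle.
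\end{align}
Putting $\bm x=\bm y=\bm v^k$ in (\ref{eqn:key}), we therefore get $\eta_k=1-\|\Phi\bm v^k\|^2\in[0,1)$. Expanding $\bm x\in V$ in the orthonormal basis yields (\ref{eqn:contraction}). Finally, since $R\bm1-\bm1\in V$, the matrix of $R$ in the basis $\bm1,\bm v^2,\dots,\bm v^n$ of $\mathbb R^n$ is triangular with diagonal $1,\eta_2,\dots,\eta_n$. This proves (\ref{eqn:eigenvalues}).\hfill$\square$

\subsection{Convergence of Recurrence Formula (\ref{eqn:recurrence})}
We can now prove the main theorem.

\begin{theorem}
\label{the:convergence}
Under the rank condition (\ref{eqn:rank}), there is exactly one $\widetilde{\bm\lambda}\in L^n$ for which $\widetilde Q=\Phi\widetilde{\bm\lambda}$ is an equidistant point. For every $\bm\lambda^0\in L^n$, the sequence (\ref{eqn:recurrence}) tends to $\widetilde{\bm\lambda}$, and for $N=0,1,\dots$,
\begin{align}
\|\bm\lambda^N-\widetilde{\bm\lambda}\|\leq K(\eta_2)^N,\qquad
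K\triangleq\frac{\max_i\|P^i\|}{\min_i\|P^i\|}\,\|\bm\lambda^0-\widetilde{\bm\lambda}\|.\label{eqn:rate}
\end{align}
Here $\eta_2\in[0,1)$ is the second largest eigenvalue of $R$, and $(\eta_2)^0=1$.
\end{theorem}
\noindent{\bf Proof:} The elements of $L^n$ are the vectors $\bm\lambda^0+\bm x$ with $\bm x\in V$. Such a vector is fixed by $F$ if and only if
\begin{align}
(I-R)\bm x=F(\bm\lambda^0)-\bm\lambda^0.
\end{align}
The right-hand side lies in $V$ by Lemma \ref{lem:fixed}. By (\ref{eqn:contraction}), the map $I-R:V\to V$ is injective, hence bijective. So $F$ has exactly one fixed point $\widetilde{\bm\lambda}$ in $L^n$, and Lemma \ref{lem:fixed} gives the first assertion.

Subtracting $\widetilde{\bm\lambda}=F(\widetilde{\bm\lambda})$ from (\ref{eqn:recurrence}), we get $\bm\lambda^N-\widetilde{\bm\lambda}=R^N(\bm\lambda^0-\widetilde{\bm\lambda})$, where $\bm\lambda^0-\widetilde{\bm\lambda}\in V$. Hence, by (\ref{eqn:contraction}),
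\begin{align}
\|\bm\lambda^N-\widetilde{\bm\lambda}\|_w\leq(\eta_2)^N\|\bm\lambda^0-\widetilde{\bm\lambda}\|_w.
\end{align}
Since $\sqrt n\,\min_i\|P^i\|\cdot\|\bm x\|\leq\|\bm x\|_w\leq\sqrt n\,\max_i\|P^i\|\cdot\|\bm x\|$, this implies (\ref{eqn:rate}).\hfill$\square$

\begin{remark}
\rm The rate $\eta_2$ cannot be lowered, because $\bm\lambda^0=\widetilde{\bm\lambda}+\bm v^2$ gives $\bm\lambda^N-\widetilde{\bm\lambda}=(\eta_2)^N\bm v^2$. The hypothesis $\bm\lambda^0\in L^n$, which the proof in \cite{NT} also uses, is necessary, because by (\ref{eqn:gradient}) the map $F$ preserves the sum of the components of any vector.
\end{remark}

\subsection{Computational Complexity of Recurrence Formula (\ref{eqn:recurrence})}
As in \cite{NT}, we count the arithmetic operations spent in the iterations, once $R$ and $\bm c$ have been formed. If $\eta_2=0$, one iteration gives $\widetilde{\bm\lambda}$ exactly. Otherwise, put $\kappa\triangleq1/\ln(1/\eta_2)$.

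\begin{theorem}
\label{the:complexity}
Under the rank condition (\ref{eqn:rank}), let $\eta_2>0$ and $0<\epsilon\leq K$. Then $\|\bm\lambda^N-\widetilde{\bm\lambda}\|<\epsilon$ is reached within $2n^2\{1+\kappa\ln(K/\epsilon)\}$ operations. This is $O(\kappa n^2\ln(1/\epsilon))$ as $\epsilon\to0$.
\end{theorem}
\noindent{\bf Proof:} One iteration costs $2n^2$ operations. By (\ref{eqn:rate}), the least integer $N>\kappa\ln(K/\epsilon)$ suffices.\hfill$\square$

\begin{remark}
\rm For completeness, we recall why $\widetilde Q=Q^\ast$ when all $\widetilde\lambda_i\geq0$ (see \cite[Lemma 2]{FGK}). Since $\sum_i\widetilde\lambda_i(P^i-\widetilde Q)=\bm0$, every $Q\in\mathbb R^d$ satisfies
\begin{align}
\max_i\|P^i-Q\|^2\geq\sum_{i=1}^n\widetilde\lambda_i\|P^i-Q\|^2
=\max_i\|P^i-\widetilde Q\|^2+\|Q-\widetilde Q\|^2.
\end{align}
So $\widetilde Q$ is the unique solution of (\ref{eqn:SEB}), and in this case $\Phi\bm\lambda^N$ tends to the center of the SEB.
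\end{remark}

\section{Examples}
The identity (\ref{eqn:key}) gives the exact rate in two examples of \cite{NT}, without forming $R$. In both, all $\|P^i\|=1$, so $\langle\bm x,\bm y\rangle=n(\bm x,\bm y)$.

\begin{example}
\rm Let $\Phi=I\in\mathbb R^{n\times n}$. By (\ref{eqn:key}), $R$ acts on $V$ as multiplication by $1-1/n$. Hence $\|\bm\lambda^N-\widetilde{\bm\lambda}\|=(1-1/n)^N\|\bm\lambda^0-\widetilde{\bm\lambda}\|$, and (\ref{eqn:rate}) is an equality. This is the rate observed numerically in \cite[Example 3]{NT}.
\end{example}

\begin{example}
\rm Let $\Phi=\begin{pmatrix}-1&p&p\\0&q&-q\end{pmatrix}$ with $p,q>0$ and $p^2+q^2=1$. The vectors ${^t}(0,1,-1)$ and ${^t}(-2,1,1)$ form an orthogonal basis of $V$. Their images ${^t}(0,2q)$ and ${^t}(2+2p,0)$ under $\Phi$ are also orthogonal. By (\ref{eqn:key}), the two vectors are eigenvectors of $R$, with eigenvalues
\begin{align}
1-\frac23q^2\quad\text{and}\quad1-\frac29(1+p)^2.
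\end{align}
In particular, $\eta_2\to1$ as $q\to0$, which is the conclusion of \cite[Appendix B]{NT}.
\end{example}

\section{Conclusion and Future Work}
We have derived the convergence theorem of Nakagawa and Takei from the identity (\ref{eqn:key}), with the same hypotheses, the same rate and an explicit constant. Like the original theorem, our result concerns the equidistant point. When that point does not exist or lies outside the convex hull, \cite{NT} proposes a heuristic that discards points, and shows by an example that it can miss $Q^\ast$. We have not analyzed that heuristic. The weighted norm used here may help in studying variants that keep $\bm\lambda^N$ non-negative.

\end{document}
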